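# A Priori Stopping of the Conjugate Gradient Method for Linear Operator Equations with Discrete Gaussian Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The conjugate gradient method is applied, in exact arithmetic, to a first kind integral equation with continuous kernel whose right-hand side is observed at $n$ equidistributed points. For deterministic errors it is known that the number of steps cannot be fixed before the data are seen. We show that for independent, identically distributed Gaussian errors it can, whatever the kernel. Step numbers $m=m_n\to\infty$ give mean square convergence for every solution if and only if they do so for the zero solution. Equivalently, the Groetsch–Vogel condition for Tikhonov regularization must hold in the mean at the smallest Ritz value produced by pure noise. Under spacing assumptions on the discrete eigenvalues, the condition is $m=o(n^{p/((p+1)(p+2))})$ for decay like $i^{-p}$, $p>1$, and $e^{pm}=o(n)$ when the distinct eigenvalues decay like $e^{-pj}$.

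## 1. Introduction

Let $x\in L^2[0,1]$ be the minimum norm solution of the ill-posed equation

$$(Kx)(s)=\int_0^1k(s,t)x(t)\,dt=g(s),\qquad 0\le s\le1. \tag{1}$$

Suppose that only the numbers $d_j=g(s_j)+\varepsilon_j$, $1\le j\le n$, are available. Put $(K_nx)_j=(Kx)(s_j)$ and give $\mathbb R^n$ the inner product $\langle\mathbf u,\mathbf v\rangle=n^{-1}\sum u_jv_j$. Let $\{\varphi_{in},\psi_{in};\mu_{in}\}$ be a singular system for $K_n$, with $\lambda_{in}=\mu_{in}^2$ in decreasing order. A filter $w$ produces the approximation

$$\sum_i w(\lambda_{in})\mu_{in}^{-1}\langle\mathbf d,\psi_{in}\rangle\varphi_{in}. \tag{2}$$

Groetsch and Vogel [7] studied how $w$ should be chosen as a function of $n$ alone. They assumed white noise, monotone filters increasing to $1$, and a comparison between the singular systems of $K_n$ and $K$. Their sufficient condition for convergence is

$$\sum_{i\le n} w(\lambda_i)^2/\lambda_i=o(n), \tag{3}$$

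where the $\lambda_i$ are the eigenvalues of $K^*K$. They evaluated it for Tikhonov regularization, truncated singular value expansions and Landweber iteration.

The conjugate gradient method is missing from this list. Its $m$th iterate $x_{n,m}$ minimizes $\langle\mathbf d-K_nu,\mathbf d-K_nu\rangle$ over all $u=q(K_n^*K_n)K_n^*\mathbf d$, where $q$ is a polynomial of degree less than $m$. The iterate has the form (2), but the filter depends on the data and need be neither monotone nor bounded by $1$. There is also a well-known reason to expect no analogue of (3). Eicke, Louis and Plato [5] proved that, for deterministic errors, no stopping index depending only on the error level makes the method convergent. We ask whether, for random errors, the number of steps can nevertheless be tied to $n$ alone, and what then replaces (3).

For Gaussian errors we give a complete answer. For any kernel, any sampling points and any $m$,

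$$E\|x_{n,m}-x\|^2\le C\,[D_n(m)+R_n(m)].$$

Here $C$ is an absolute constant, $D_n(m)$ is an explicit deterministic term, and $R_n(m)$ is the expected square norm of the $m$th iterate *computed from noise alone*. So a linear method's separation of signal and noise survives, up to a constant, for this nonlinear one. For equidistributed points and $m_n\to\infty$, the condition $R_n(m_n)\to0$ is necessary and sufficient for convergence at every $x$, and for each kernel it can be met. The condition involves neither $x$ nor the noise variance, and the comparison hypotheses of [7] are not needed. Some distributional assumption is needed: an example in Section 3 shows that whiteness is not enough.

Earlier convergence theory for this method rests mainly on indices that depend on the data. Nemirovskii [14] and Hanke [8] treat deterministic errors, and Blanchard and Mathé [3] and Blanchard and Krämer [2] treat random ones. Closest to this paper is the work of Hucker and Reiß [9], who obtain minimax rates for Gaussian noise and polynomial decay at a random oracle index and under a discrepancy rule. Hucker, Reiß and Stark [10] compare the method with gradient flow after a data-dependent change of time. In functional regression, Delaigle and Hall [4] allow a deterministic number of steps, under conditions that involve the unknown solution. Jia [11] studies the Ritz values under model assumptions on the data coefficients. The scale $m^{-p-2}$ that appears in Section 3 is familiar from the theory for exact data (see [15] and its references). Another deterministic impossibility theorem that can fail for random errors is discussed by Becker [1].

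## 2. Sampled Data with Gaussian Noise

We assume that $K\ne0$ and that $s\mapsto k(s,\cdot)$ is continuous into $L^2[0,1]$, as it is when $k$ is continuous. The errors $\varepsilon_j$ are independent $N(0,\sigma^2)$ variables, with $\sigma>0$ fixed. Until the Corollary, $n$ is fixed, the points are arbitrary with $K_n\neq0$, and the index $n$ is dropped from the singular system. Sums run over the positive eigenvalues of $A_n=K_n^*K_n$. In this section $c$ and $C$ are positive absolute constants.

With $x_i=(x,\varphi_i)$ and $\sigma_n=\sigma/\sqrt n$, we have

$$y_i:=\langle\mathbf d,\psi_i\rangle=\mu_ix_i+\sigma_n\xi_i,$$

where the $\xi_i$ are independent standard normal variables. Let $N$ be the number of distinct positive eigenvalues. Almost surely no $y_i$ vanishes, and $x_{n,m}=K_n^\dagger\mathbf d$ for $m\ge N$. We therefore take $m\le N$ unless stated otherwise. For $m>N$ the Ritz values defined below are understood to be those for $m=N$.

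We recall the connection with Gauss quadrature (see [6], [8]). Let $\mathcal P_m$ denote the real polynomials of degree less than $m$. Let $\nu$ be a positive measure on $(0,\infty)$ with finite support containing at least $m$ points. There is a unique $q\in\mathcal P_m$ such that $r=1-\lambda q$ satisfies

$$\int rf\,d\nu=0\qquad(f\in\mathcal P_m). \tag{4}$$

The zeros $\theta_1<\dots<\theta_m$ of $r$, called Ritz values, are the nodes of the $m$-point Gauss rule for $\nu$. This rule has positive weights $\omega_j$ and is exact in degrees less than $2m$. It does not exceed $\int f\,d\nu$ if $f^{(2m)}\ge0$. The smallest node is

$$\theta(\nu)=\min_{0\ne f\in\mathcal P_m}\frac{\int\lambda f^2\,d\nu}{\int f^2\,d\nu}. \tag{5}$$

Hence $\theta(\nu)$ is nonincreasing in $m$, and it is at most the $m$th largest point of the support. For $\nu=\sum\lambda_iy_i^2\delta_{\lambda_i}$ we have

$$x_{n,m}=\sum q(\lambda_i)\mu_iy_i\varphi_i,\qquad \|x_{n,m}\|^2=\int q^2\,d\nu.$$

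Part (a) of the first lemma is a variant of an inequality of Nemirovskii [14].

**LEMMA 1.** *Let $\theta=\theta(\nu)$. Then*

(a) $\displaystyle\int_{\lambda>\theta}r^2\lambda^{-2}\,d\nu\le\tfrac14\theta^{-2}\nu(0,\theta]$;

(b) $\displaystyle\int_{\lambda\le\theta}q^2\,d\nu\le4e\,\theta^{-2}\int e^{-\lambda/\theta}\,d\nu$;

(c) $\displaystyle\int_{\lambda\le t}\max(\lambda,\theta)^{-2}\,d\nu\le2\int_{\lambda\le t}q^2\,d\nu$ *for every* $t\ge\theta$;

(d) $\displaystyle\int q^2\,d\nu\le4\int\max(\lambda,\theta)^{-2}\,d\nu$.

*Proof.* Write $r=(1-\lambda/\theta)u$, where $u=\prod_{j\ge2}(1-\lambda/\theta_j)$. On $(0,\theta]$ we have $0<u\le1$, and therefore

$$0\le r\le1,\qquad 1/\theta\le q\le1/\lambda. \tag{6}$$

(a) Taking $f=u$ in (4) gives

$$\int_{\lambda>\theta}(\lambda/\theta-1)u^2\,d\nu=\int_{\lambda\le\theta}(1-\lambda/\theta)u^2\,d\nu\le\nu(0,\theta].$$

Now use $(\lambda/\theta-1)\lambda^{-2}\le1/(4\theta^2)$.

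(b) Let $\ell=u/u(\theta)$. The Gauss rule gives $\int\ell^2d\nu=\omega_1\le e\int e^{-\lambda/\theta}d\nu$, so it suffices to show that $\theta q\le2\ell$ on $(0,\theta]$. On $[\theta/2,\theta]$ we have $\theta q\le2$ and $\ell\ge1$. On $(0,\theta/2]$, with $z=\sum_{j\ge2}\theta/\theta_j$, we have $\theta q\le1+z$ and

$$\ell=\prod_{j\ge2}\Big(1+\frac{\theta-\lambda}{\theta_j-\theta}\Big)\ge1+\frac z2.$$

(c) By (6), $L:=\theta^{-2}\nu(0,\theta]\le\int_{\lambda\le\theta}q^2d\nu$. Since $1/\lambda=q+r/\lambda$, part (a) gives

$$\int_{(\theta,t]}\lambda^{-2}d\nu\le2\int_{(\theta,t]}q^2d\nu+L/2.$$

Adding $L$ to both sides proves (c).

(d) Since $q(\theta_j)=1/\theta_j$,

$$\int q^2d\nu=\sum\omega_j\theta_j^{-2}\le4\sum\omega_j(\theta_j+\theta)^{-2}\le4\int(\lambda+\theta)^{-2}d\nu.\qquad\square$$

A signal located at small eigenvalues can pull the smallest Ritz value far down. The next lemma shows that the resulting error is controlled by the size of that signal.

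**LEMMA 2.** *Let $\nu=\tilde\nu+\kappa$, where $\tilde\nu$ is a measure of the kind above, $t=\theta(\tilde\nu)$, and $\kappa\ge0$ has finite support in $(0,t]$. Then the polynomials $q,r$ belonging to $\nu$ satisfy*

$$\int_{\lambda\le t}q^2\,d\nu+\int_{\lambda>t}r^2\lambda^{-2}\,d\nu\le CG,\qquad G=t^{-2}\int e^{-\lambda/t}\,d\nu+\int\lambda^{-2}\,d\kappa.$$

*Proof.* If $f$ attains the minimum in (5) for $\tilde\nu$, then $\int(\lambda-t)f^2d\nu\le0$. Hence $\theta:=\theta(\nu)\le t$.

Let $\tilde q,\tilde r$ belong to $\tilde\nu$, and put $h=q-\tilde q$, so that $\lambda h=\tilde r-r$. Applying (4) to both measures,

$$\int\lambda h^2\,d\nu=\int\tilde rh\,d\kappa\le\int\lambda h^2\,d\kappa+\tfrac14\int\tilde r^2\lambda^{-1}\,d\kappa.$$

By (5) and (6) for $\tilde\nu$, it follows that

$$t\int h^2\,d\tilde\nu\le\int\lambda h^2\,d\tilde\nu\le\frac t4\int\lambda^{-2}\,d\kappa.$$

Together with Lemma 1(b) for $\tilde\nu$, this gives $\int_{\lambda\le t}q^2d\tilde\nu\le CG$. By (6) for $\nu$,

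$$\theta^{-2}\nu(0,\theta]\le\int_{\lambda\le\theta}q^2\,d\tilde\nu+\int\lambda^{-2}\,d\kappa\le CG.$$

Lemma 1(a) now gives $\int_{\lambda>\theta}r^2\lambda^{-2}d\nu\le CG$. Finally, $q\le1/\lambda$ on $(0,\theta]$ and $q=(1-r)/\lambda$ everywhere, so

$$\int q^2\,d\kappa\le2\int\lambda^{-2}\,d\kappa+2\int_{\lambda>\theta}r^2\lambda^{-2}\,d\nu\le CG.\qquad\square$$

The signal may also cancel some coefficients of the noise. We deal with this by a coupling, which is one step of the Metropolis algorithm [13].

**LEMMA 3.** *For each real $a$ there are standard normal variables $\xi,\eta$ on a common probability space such that*

$$|\eta|\le|a+\xi|\le|\eta|+|a|,\qquad E(\xi^2\mid\eta)\le\eta^2+1.$$

*Proof.* Let $\phi$ be the standard normal density and put $\pi(z)=\min\{1,\phi(a+z)/\phi(z)\}$. Given $\xi$, set $\eta=-a-\xi$ with probability $\pi(\xi)$, and $\eta=\xi$ otherwise. The function $\phi\pi$ is invariant under the involution $z\mapsto-a-z$. Hence $(\xi,\eta)$ and $(\eta,\xi)$ have the same law.

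In the first case $|\eta|=|a+\xi|$. The second case occurs only if $|a+\xi|>|\xi|=|\eta|$. Both give the asserted inequalities. With $v=(a+\eta)^2-\eta^2$, the symmetry of the law gives

$$E(\xi^2\mid\eta)=\eta^2+v\min(1,e^{-v/2})\le\eta^2+2/e.\qquad\square$$

We now define the terms of the error. Put $T_n(m)=E\|x_{n,m}-x\|^2$, and let $R_n(m)$ be the value of $T_n(m)$ when $x=0$. Let $\Pi_t$ be the spectral projection of $A_n$ for $[0,t]$, and set

$$B_n(t)=\big(e^{-A_n/(2t)}x,x\big),\qquad B_n(0)=\|\Pi_0x\|^2,\qquad D_n(m)=B_n(\lambda_{mn}),$$

where $\lambda_{mn}=0$ if $m$ exceeds the rank of $A_n$. The function $B_n$ is nondecreasing, and $\|\Pi_tx\|^2\le2B_n(t)$.

For independent standard normal variables $\eta_i$, let

$$\nu_0=\sum\lambda_i\eta_i^2\delta_{\lambda_i},\qquad\theta_0=\theta(\nu_0).$$

Multiplying a measure by a constant changes neither $q$ nor $\theta$. So $\theta_0$ has the law of the smallest Ritz value after $m$ steps on pure noise. Finally, put

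$$\chi_i(t)=\lambda_i/\max(\lambda_i,t)^2,\qquad V(t)=\sum\chi_i(t).$$

Up to a factor of $4$, $V(t)$ is the sum in (3) for the Tikhonov filter $\lambda/(\lambda+t)$ and the discrete eigenvalues. We shall use repeatedly that

$$\chi_i(t')\le\chi_i(t)\max(1,t/t')^2\qquad(t,t'>0). \tag{7}$$

**THEOREM 1.** *For all $n$ and $m$,*

$$c\,\sigma_n^2\,EV(\theta_0)\le R_n(m)\le C\sigma_n^2\,EV(\theta_0).$$

*Proof.* By Lemma 1(c) and (d), $R_n(m)$ lies between $\frac12$ and $4$ times $\sigma_n^2\sum E[\eta_i^2\chi_i(\theta_0)]$. Fix $i$ and all $\eta_j$ with $j\ne i$, and regard $\chi_i(\theta_0)$ as a function $F(z)$ of $z=\eta_i^2$.

For $t>\lambda_i$, the inequality $\theta_0<t$ means that $\int(\lambda-t)f^2d\nu_0<0$ for some $f\in\mathcal P_m$. This remains true when $z$ increases. Hence $\max(\lambda_i,\theta_0)$ is nonincreasing in $z$, and $F$ is nondecreasing.

By (5), raising $z$ from $1$ to a value $v>1$ divides $\theta_0$ by at most $v$. So (7) gives $F(z)\le F(1)\max(1,z)^2$. It follows that both $EF(\eta_i^2)$ and $E[\eta_i^2F(\eta_i^2)]$ lie between $P(\eta_i^2\ge1)F(1)$ and $E\max(1,\eta_i^6)\,F(1)$. Average over the other variables and sum over $i$. $\square$

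**THEOREM 2.** *For all $n$, $m\geq1$ and $x$,*

$$T_n(m)\le C\,[D_n(m)+R_n(m)].$$

*If $m\le N$, then $D_n(m)$ may be replaced by $EB_n(\theta)+EB_n(\theta_0)$, where $\theta$ is the smallest Ritz value for the data $\mathbf d$.*

*Proof.* For $m>N$ we have $T_n(m)=B_n(0)+R_n(m)$. Let $m\le N$. Since $\theta,\theta_0\le\lambda_m$, it suffices to prove the second assertion.

Apply Lemma 3 independently for each $i$, with $a=\mu_ix_i/\sigma_n$. This gives

$$\sigma_n|\eta_i|\le|y_i|\le\sigma_n|\eta_i|+\mu_i|x_i|. \tag{8}$$

Let $\nu=\sum\lambda_iy_i^2\delta_{\lambda_i}$ and $t_0=\theta_0/4$, and define

$$\kappa_1=\sum_{\lambda_i<t_0}\lambda_i\,(y_i^2-4\sigma_n^2\eta_i^2)_+\,\delta_{\lambda_i}.$$

Almost surely $\nu-\kappa_1$ has the same support as $\nu$. It is at least $\sigma_n^2\nu_0$ on $[t_0,\infty)$ and at most $4\sigma_n^2\nu_0$ on $(0,t_0)$. Therefore

$$\int(\lambda-t_0)f^2\,d(\nu-\kappa_1)\ge\sigma_n^2\int(\lambda-4t_0)f^2\,d\nu_0\ge0\qquad(f\in\mathcal P_m),$$

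that is, $\theta(\nu-\kappa_1)\ge t_0$.

If $\theta\ge t_0$, put $\kappa=0$. Otherwise use continuity to choose $v\in[0,1]$ with $\theta(\nu-v\kappa_1)=t_0$, and put $\kappa=v\kappa_1$. In either case Lemma 2 applies with $t=\max(\theta,t_0)$.

We estimate the quantity $G$ of that lemma. If $|y_i|>2\sigma_n|\eta_i|$, then $|y_i|\le2\mu_i|x_i|$ by (8). Hence $\int\lambda^{-2}d\kappa\le4\|\Pi_tx\|^2$. Next, the inequalities

$$y_i^2\le2\lambda_ix_i^2+2\sigma_n^2\xi_i^2,\qquad z^2e^{-z}\le3e^{-z/2},\qquad e^{-z}\le\max(1,z)^{-2}\quad(z\geq0)$$

give

$$t^{-2}\int e^{-\lambda/t}\,d\nu\le6B_n(t)+2\sigma_n^2\sum\chi_i(t)\xi_i^2.$$

The $i$th coefficient of $x_{n,m}-x$ can be written in two ways:

$$q(\lambda_i)\mu_iy_i-x_i=\mu_i^{-1}\big(\sigma_n\xi_i-r(\lambda_i)y_i\big).$$

Use the left side when $\lambda_i\le t$ and the right side when $\lambda_i>t$, and include the component $\Pi_0x$. Lemma 2 then yields

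$$\|x_{n,m}-x\|^2\le C\Big[B_n(t)+\sigma_n^2\sum\chi_i(t)\xi_i^2\Big].$$

Here $B_n(t)\le B_n(\theta)+B_n(\theta_0)$ and $\chi_i(t)\le16\chi_i(\theta_0)$. Conditioning on all the $\eta_j$, Lemma 3 gives

$$E[\chi_i(\theta_0)\xi_i^2]\le E[\chi_i(\theta_0)(1+\eta_i^2)].$$

By Theorem 1 and its proof, $\sigma_n^2$ times the sum of these terms is at most $CR_n(m)$. $\square$

From now on the sampling points, which may depend on $n$, are assumed to be *equidistributed*: $n^{-1}\sum f(s_j)\to\int_0^1f$ for every continuous $f$. The operator $A_n$ is the average of the rank one operators $k(s_j,\cdot)\otimes k(s_j,\cdot)$. Hence $A_n\to A=K^*K$ in norm, and $\operatorname{tr}A_n\le\max_s\|k(s,\cdot)\|^2$. As in (1), $x$ is orthogonal to the null space of $K$.

**COROLLARY.** *Let $m=m_n\to\infty$. The following are equivalent:*

(i) $E\|x_{n,m}-x\|^2\to0$ *for every minimum norm solution $x$;*

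(ii) $R_n(m)\to0$;

(iii) $\displaystyle E\sum_i\frac{\lambda_{in}}{(\lambda_{in}+\theta_0)^2}=o(n)$.

*Proof.* Statement (ii) is the case $x=0$ of (i), and it is equivalent to (iii) by Theorem 1. Suppose that $t_n\to0$. For each fixed $t>0$ we have $\limsup B_n(t_n)\le(e^{-A/(2t)}x,x)$, and the right side tends to $0$ with $t$. Thus

$$B_n(t_n)\to0\quad\text{whenever }t_n\to0. \tag{9}$$

Since $\lambda_{mn}\le m^{-1}\operatorname{tr}A_n$, we get $D_n(m)\to0$. Theorem 2 now shows that (ii) implies (i). $\square$

To verify (iii) we need lower bounds for $\theta_0$. Splitting the denominator of (5) at $t$ gives the following principle:

$$\text{if }\ \max_{[0,t]}f^2\le Y\!\int\lambda f^2\,d\nu_0\ \text{ for all }f\in\mathcal P_m,\quad\text{then}\quad\frac1{\theta_0}\le\frac1t+Y\nu_0(0,t). \tag{10}$$

**LEMMA 4.** *Let $b_1>\dots>b_{m+4}=\tau>0$ be eigenvalues of $A_n$ with $b_{j+1}\le\gamma b_j$, where $\gamma<1$. Then*

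$$R_n(m)\le C_\gamma\,\sigma_n^2\,V(\tau)\Big(1+\tau^{-1}\sum_{\lambda_i<\tau}\lambda_i\Big)^2,$$

*where $C_\gamma$ depends only on $\gamma$.*

*Proof.* Let $\zeta_j$ be the variable $\eta_i$ attached to one eigenvector for $b_j$, and put $z_j=\tau/(b_j\zeta_j^2)$. Discard the four indices with the largest $z_j$. Call the set of the remaining $m$ indices $J$, and let $Z=\max_{j\in J}z_j$. We have

$$\sum_jP(z_j>v)\le\sum_j(\tau/b_j)^{1/2}v^{-1/2}\le C_\gamma v^{-1/2}.$$

The event $Z>v$ requires five of these independent events to occur. Hence $P(Z>v)\le C_\gamma v^{-5/2}$, and $EZ^2\le C_\gamma$.

On $[0,\tau]$, the Lagrange basis polynomials for the nodes $b_j$, $j\in J$, are bounded by

$$\prod_{l\in J,\ l\ne j}\frac{b_l}{|b_l-b_j|}\le\prod_{l\ge1}(1-\gamma^l)^{-2}.$$

By the Cauchy–Schwarz inequality, every $f\in\mathcal P_m$ therefore satisfies

$$\max_{[0,\tau]}f^2\le C_\gamma\sum_{J}\frac{z_j}{\tau b_j}\,\sum_Jb_j^2\zeta_j^2f(b_j)^2\le C_\gamma Z\tau^{-2}\int\lambda f^2\,d\nu_0.$$

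By (10), $\tau/\theta_0\le1+C_\gamma Z\,\nu_0(0,\tau)/\tau$. The variable $\nu_0(0,\tau)$ is independent of $Z$, and its second moment is at most $3(\sum_{\lambda_i<\tau}\lambda_i)^2$. Now apply (7) and Theorem 1. $\square$

**THEOREM 3.** *For every kernel and every equidistributed choice of sampling points as above, there is a sequence $m_n\to\infty$, independent of $x$ and $\sigma$, such that $E\|x_{n,m_n}-x\|^2\to0$ for every minimum norm solution $x$.*

*Proof.* We show that $R_n(m)=O(1/n)$ for each fixed $m$. A diagonal argument then gives $m_n\to\infty$ with $R_n(m_n)\to0$. Since $R_n$ is proportional to $\sigma^2$, the sequence does not depend on $\sigma$.

If $K$ has infinite rank, choose $m+4$ positive eigenvalues of $A$ with successive ratios at most $1/3$. For large $n$, the corresponding eigenvalues of $A_n$ have ratios at most $1/2$ and are bounded away from $0$. Lemma 4 applies, and $V(\tau)\le\tau^{-2}\operatorname{tr}A_n$ is bounded.

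If $K$ has finite rank, continuity shows that every $k(s,\cdot)$ lies in the range of $A$. For large $n$, the positive eigenvalues of $A_n$ are then bounded away from $0$. So is $\theta_0$, and Theorem 1 applies. $\square$

## 3. Illustrations

We evaluate the condition for the two types of decay considered in [7]. Constants may now depend on $\sigma$ and on the constants in the hypotheses, which are assumed for all large $n$. In both cases a sequence that violates the condition fails for *every* solution. To see this we use a consequence of Lemma 1(c), with $\nu$ and $\theta$ those of the data:

$$\|\Pi_tx_{n,m}\|^2\ge\tfrac12t^{-2}\nu(0,t]\quad\text{whenever }\theta\le t. \tag{11}$$

By (9), $\Pi_{t_n}x\to0$ if $t_n\to0$. So $T_n(m)$ cannot tend to $0$ if, for some such $t_n$, $E\|\Pi_{t_n}x_{n,m}\|^2$ stays away from $0$ along a subsequence.

We begin with exponential decay. Suppose that the distinct positive eigenvalues $\bar\lambda_1>\bar\lambda_2>\cdots$ of $A_n$ have bounded multiplicities and that, for some $p>0$ and $\gamma<1$,

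$$\bar\lambda_j\le c_2e^{-pj}\ \ (\text{all }j),\qquad\bar\lambda_j\ge c_1e^{-pj},\ \ \bar\lambda_{j+1}\le\gamma\bar\lambda_j\ \ (j\le\sqrt n). \tag{12}$$

**THEOREM 4.** *Under these assumptions, let $m\to\infty$. Then $T_n(m)\to0$ for every $x$ if $e^{pm}=o(n)$, and for no $x$ otherwise.*

*Proof.* Let $e^{pm}=o(n)$, and take $b_j=\bar\lambda_j$ in Lemma 4. By (12), $\sum_{\lambda_i<\tau}\lambda_i\le C\tau$ and $V(\tau)\le Ce^{pm}$. Hence $R_n(m)\le Ce^{pm}/n\to0$.

Suppose instead that $e^{pm}\ge\epsilon n$ along a subsequence. Let $m'\le m$ be the least integer with $e^{pm'}\ge\epsilon n$, and put $t=\bar\lambda_{m'}$. Then $t\to0$, and $\theta\le t$ almost surely. By (11), $E\|\Pi_tx_{n,m}\|^2\ge\sigma_n^2/(2t)\ge c\epsilon$. $\square$

For harmonic continuation from the circle of radius $\rho<1$ to the unit circle, with equally spaced points, the eigenvalues are

$$(\rho^{2j}+\rho^{2(n-j)})/(1-\rho^{2n}),\qquad0\le j<n.$$

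The assumptions hold with $e^{-p}=\rho^2$. The exact condition is therefore $\rho^{-2m}=o(n)$.

For polynomial decay we assume, with $p>1$, that

$$c_1i^{-p}\le\lambda_{in}\le c_2i^{-p}\ \ (i\le n),\qquad\lambda_{in}-\lambda_{i+1,n}\le c_2i^{-p-1}\ \ (i\le\sqrt n). \tag{13}$$

Some restriction on the gaps is unavoidable. If $\lambda_{in}=2^{-pj}$ for $2^j\le i<2^{j+1}$, then $\theta_0\le2^{-p(m-1)}$ for $m\le N$, and only $O(\log n)$ steps are admissible.

**THEOREM 5.** *Assume (13), and let $m\to\infty$.*

(i) *$T_n(m)\to0$ for every $x$ if $m=o(n^{p/((p+1)(p+2))})$, and for no $x$ otherwise.*

(ii) *Let $\beta>0$, and let $m$ be of exact order $n^{p/((p+2)(2\beta p+p+1))}$. If $\|\Pi_tx\|\le Mt^\beta$ for all $t\ge m^{-p-2}$, with $M$ independent of $n$, then*

$$T_n(m)=O\big(n^{-2\beta p/(2\beta p+p+1)}\big).$$

*Proof.* Put $\tau=m^{-p-2}$. In Steps 1 and 2 we assume that $\tau^{-1/p}=o(\sqrt n)$ and that $n$ is large. The symbol $\asymp$ denotes equality up to constant factors. By (13),

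$$\sum\min(\lambda_i/\tau,1)\le C\tau^{-1/p},\qquad V(\tau)\le C\tau^{-1-1/p}. \tag{14}$$

*Step 1: $E(\tau/\theta_0)^2\le C$.* Let $\Lambda=\epsilon m^{-p}$, where $\epsilon>0$ will be fixed below. Put $\lambda(\phi)=\Lambda\sin^2(\phi/2)$ and $h=\pi/(128m)$. For $2\le j\le64m$, let $I_j$ be the image of $((j-1)h,jh]$ under $\lambda(\cdot)$. The points of $I_j$ are of order $\epsilon\tau j^2$, and its length is of order $\epsilon\tau j$.

Only $o(\sqrt n)$ eigenvalues lie above the left endpoint of $I_2$. By (13), each gap between eigenvalues that meets $I_j$ therefore has length at most $C(\epsilon\tau j^2)^{1+1/p}$, with $C$ independent of $\epsilon$. So the number $n_j$ of eigenvalues in $I_j$ satisfies

$$n_j\ge c(\epsilon\tau)^{-1/p}j^{-1-2/p}-1.$$

Since $\tau^{-1/p}j^{-1-2/p}\ge64^{-3}$, we can fix $\epsilon$ so small that $n_j\ge\max(9,\tau^{-1/p}j^{-1-2/p})$ for all $j$. In particular $m\le N$.

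Let $W_j=\sum_{\lambda_i\in I_j}\lambda_i^2\eta_i^2$ and $W=\min_jW_j$. A chi-square variable with $l\ge9$ degrees of freedom has fourth negative moment at most $Cl^{-4}$. Hence

$$EW^{-4}\le\sum_jEW_j^{-4}\le C\sum_j\big(\tau^{2-1/p}j^{3-2/p}\big)^{-4}\le C\tau^{-4(2-1/p)}.$$

Given $0\neq f\in\mathcal P_m$, we use a device from the theory of incomplete polynomials [12] and put $F=f\cdot(1-\lambda/\Lambda)^{7m}$. Let $H=\max_{[0,\Lambda/4]}|f|$. The extremal growth property of Chebyshev polynomials gives $|f|\le14^mH$ on $[0,\Lambda]$. So on $[\Lambda/2,\Lambda]$,

$$|F|\le(14/128)^mH<(3/4)^{7m}H\le\max_{[0,\Lambda/4]}|F|.$$

The maximum $F^*$ of $|F|$ on $[0,\Lambda]$ is thus attained at a point $\lambda(\phi_0)$ with $0\le\phi_0\le\pi/2$. One of the intervals $((j-1)h,jh]$ lies within $2h$ of $\phi_0$. The function $F(\lambda(\phi))$ is a trigonometric polynomial of degree less than $8m$. By Bernstein's inequality,

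$$|f|\ge|F|\ge(1-\pi/8)F^*\ge F^*/2$$

on the corresponding $I_j$. Hence $\int\lambda f^2d\nu_0\ge W(F^*)^2/4$.

On $[0,t]$, where $t=\epsilon\tau/14$, we have $|f|\le2F^*$. So (10) holds with $Y=16/W$. By (14), the fourth moment of $\nu_0(0,t)$ is at most $C\tau^{4(1-1/p)}$. The Cauchy–Schwarz inequality completes Step 1. With (7), (14) and Theorem 1, it gives

$$R_n(m)\le C\sigma_n^2\tau^{-1-1/p}=C'm^{(p+1)(p+2)/p}/n. \tag{15}$$

*Step 2: Suppose that, for some fixed $\beta\ge0$ and $M'$,*

$$\|\Pi_tx\|^2\le M'\sigma_n^2\tau^{-1-1/p}(t/\tau)^{2\beta}\qquad(t\ge\tau). \tag{16}$$

*Then each fixed positive moment of $\theta/\tau$ is bounded.*

Fix an integer $L\ge\beta+2$, and put $i_0=\lfloor m/2\rfloor$ and $l=\lfloor m/(2L)\rfloor$. Let $\Phi$ be the Fejér polynomial of degree $l-1$, defined by

$$\Phi(\sin^2\phi)=\Big(\frac{\sin l\phi}{l\sin\phi}\Big)^2.$$

For $0<z\le1$ it satisfies $\max(0,1-2l^2z)\le\Phi(z)\le\min(1,1/(l^2z))$. The polynomial

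$$f(\lambda)=\Phi(\lambda/\lambda_{i_0})^L\prod_{i<i_0}(1-\lambda/\lambda_i)$$

lies in $\mathcal P_m$. We have $\lambda_{i_0}/l^2\asymp\tau$ and $\sum_{i<i_0}1/\lambda_i\le C/\tau$. It follows that $|f(\lambda_i)|\le C\min(1,\tau/\lambda_i)^L$ for all $i$, and that $f\ge1/2$ on $[0,c\tau]$ for some $c\in(0,1)$.

We insert $f$ in (5). The numerator is at most

$$2\sum\lambda_i^3f(\lambda_i)^2x_i^2+2\sigma_n^2\sum\lambda_i^2f(\lambda_i)^2\xi_i^2.$$

Splitting the first sum at the points $2^j\tau$ and using (16) bounds it by

$$C\sigma_n^2\tau^{2-1/p}\sum_{j\ge0}2^{j(3+2\beta-2L)}\le C\sigma_n^2\tau^{2-1/p}.$$

By (14) and Minkowski's inequality, the second term obeys a bound of the same order in each moment norm.

For the denominator, (13) provides a set $I$ of indices, with $|I|\asymp\tau^{-1/p}$, on which $\lambda_i\asymp\tau$ and $\lambda_i\le c\tau$. By the coupling (8),

$$4\int f^2\,d\nu\ge\nu(0,c\tau]\ge c'\sigma_n^2\tau^{1-1/p}\cdot\frac1{|I|}\sum_{i\in I}\eta_i^2. \tag{17}$$

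Since $|I|\to\infty$, each fixed negative moment of the last average is bounded for large $n$. Hölder's inequality completes Step 2.

*Step 3: Conclusion.* If $m=o(n^{p/((p+1)(p+2))})$, then $\tau^{-1/p}=o(n^{1/(p+1)})=o(\sqrt n)$. So (15) applies, and the Corollary gives convergence for every $x$.

Otherwise, along a subsequence, $m\ge m'$ for integers $m'\asymp n^{p/((p+1)(p+2))}$. Put $\tau=(m')^{-p-2}$, so that $\sigma_n^2\tau^{-1-1/p}\asymp1$. Any fixed $x$ then satisfies (16) with $\beta=0$. Apply Step 2 to $m'$, and recall that $\theta$ is nonincreasing in the number of steps. For a suitable constant $C\geq1$, the event $\theta\le t:=C\tau$ has probability at least $3/4$. By (11) and (17), $\|\Pi_tx_{n,m}\|^2$ exceeds a positive constant with probability at least $1/2$. This proves (i).

In (ii) we have $\tau^{2\beta}\asymp\sigma_n^2\tau^{-1-1/p}$ and $\tau^{-1/p}=o(\sqrt n)$. So (16) holds, both for $x$ and for the zero solution. A dyadic splitting gives $B_n(t)\le C\max(t,\tau)^{2\beta}$. By Step 2,

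$$EB_n(\theta)+EB_n(\theta_0)\le C\tau^{2\beta}.$$

Theorem 2 and (15) now give $T_n(m)\le C\tau^{2\beta}$, which is the stated rate. $\square$

The hypothesis in (ii) holds if $x=A_n^\beta v_n$ with $\|v_n\|\le M$, and the rate is the minimax rate for that class (see [9]). When $\beta$ is known and (13) holds, the minimax rate is thus attained with a number of steps fixed in advance.

An example is numerical differentiation, where $k(s,t)=1$ for $t\le s$ and $k(s,t)=0$ otherwise. For $s_j=j/n$,

$$\lambda_{in}=\Big(2n\sin\frac{(2i-1)\pi}{4n+2}\Big)^{-2},$$

so (13) holds with $p=2$. The exact condition for the conjugate gradient method is $m=o(n^{1/6})$. The condition of [7] for the truncated singular value expansion is $m=o(n^{1/3})$.

We close with the role of the Gaussian assumption. The theory of [7] uses only the first two moments of the errors, but here these do not suffice. Suppose that $K_n$ has rank $n$. Let $\boldsymbol\varepsilon=\pm\sigma\psi_{in}$, with the sign and the index $i$ chosen independently and uniformly at random. Then $E\varepsilon_j=0$ and $E\varepsilon_j\varepsilon_l=\sigma^2\delta_{jl}$, so the noise is white. For $x=0$ the first step fits this noise exactly. Hence, for every $m\ge1$,

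$$E\|x_{n,m}\|^2=\frac{\sigma^2}n\sum_{i=1}^n\frac1{\lambda_{in}}\ge\frac{\sigma^2n}{\operatorname{tr}A_n}\to\infty.$$

The instability found in [5] therefore persists in the class of all white noises. We have not treated independent non-Gaussian errors or the effects of rounding.
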